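\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}^*}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Ltwo}[1]{\left\|#1\right\|_{L^2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of the Work Complexity of Adaptive Sequential SAA\\ for Two-stage Stochastic Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Pasupathy and Song on adaptive sequential SAA (sample average approximation). The theorem says that, with geometrically increasing sample sizes, the expected optimality gap after $L$ outer iterations is at most $\tau_0/\E[\sqrt{W_L}]$, where $W_L$ is the work measured in second-stage linear programs. The original proof compares each sample-path problem with its successor and sums the discrepancies over all future iterations. We compare each sample-path problem with the true problem instead. One elementary inequality then bounds both the error of an iterate and its quality as a \emph{warm start}, and no convergence theorem is needed. The hypotheses and the measure of work are those of the original proof, and the constant $\tau_0$ is explicit. Consistency and iteration complexity follow as by-products.
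\end{abstract}

\section{INTRODUCTION}

In a \emph{two-stage stochastic linear program} (2SLP), one seeks a point $x$ of a polyhedron $\X$ that minimizes $c^\top x+\E[Q(x,\xi)]$, where the recourse cost $Q(x,\xi)$ is the value of a linear program (LP) with random data. Sample average approximation (SAA) replaces the expectation by an average over $m$ scenarios. One evaluation of that average costs $m$ LPs and has an error of order $m^{-1/2}$. The natural benchmark for an algorithm that solves $W$ LPs is therefore an error of order $W^{-1/2}$, the \emph{canonical} Monte Carlo rate.

Pasupathy and Song~\cite{PS} reach this benchmark by solving a sequence of sample-path problems with growing sample sizes $m_\ell$. Each is started from the previous solution and solved to a tolerance of order $m_\ell^{-1/2}$. A proof of their result has to answer two questions.
\begin{enumerate}
\item[(a)] How good is an approximate solution of a sample-path problem for the true problem?
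\item[(b)] How good is it as a starting point for the next sample-path problem?
\end{enumerate}
In this paper, we answer both with the same inequality and obtain a proof of their main theorem~\cite[Theorem 5.3]{PS} that takes less than a page.

\subsection{Summary and Insight on Main Results}

The proof in~\cite{PS} is built on the sup-norm distance $\delta_\ell$ between \emph{consecutive} sample-path functions. These distances reach the true problem only in the limit. Question (a) is thus answered by the infinite tail $2\sum_{\ell\ge L}(\delta_\ell+\epsilon_\ell)$, where $\epsilon_\ell$ is the $\ell$-th tolerance. Justifying and estimating that tail takes four steps:
\begin{enumerate}
\item[(i)] almost sure uniform convergence, through the Borel--Cantelli lemma (Theorem 3.1 there);
\item[(ii)] a lemma on approximate minimizers of a convergent sequence of convex functions (Lemma 4.1, proved in a supplement);
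\item[(iii)] almost sure summability of $(\delta_\ell)$ (in the proof of Theorem 4.2);
\item[(iv)] a second-moment estimate of the tail through a double series (in the proof of Theorem 5.3).
\end{enumerate}

We use none of these steps. The true and sample-path optimality gaps differ at every point by at most twice the uniform sampling error. Passing from the sample-path gap to the true gap answers (a). Passing back, with the next sample, answers (b). The entire proof consists of Lemma~\ref{lem:gap} and three displays in the proof of Theorem~\ref{thm:main}. Its only probabilistic tools are the Minkowski and Cauchy--Schwarz inequalities.

One point of interpretation deserves mention. The proof in~\cite{PS} charges $m_\ell$ LPs for each inner iteration needed to bring the sample-path gap below the tolerance, whereas the algorithm stops on an upper \emph{estimate} of that gap. We prove the theorem for the count used in~\cite{PS}. We also prove it for the actual length of the inner loop, provided the estimate obeys the solver's rate bound. Proposition~\ref{prop:neg} shows that some such proviso is necessary.

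\subsection{Related Literature}

Solving a sequence of sample-path problems inexactly is known as \emph{retrospective approximation} (RA)~\cite{CS,P10}. Recent analyses of RA treat smooth problems, without constraints~\cite{NBPY} and with constraints~\cite{BBG,CKR}. For 2SLPs,~\cite{BLZ} gives complexity bounds for a different algorithm, an inexact regularized L-shaped method. We know of no earlier proof of the theorem considered here other than that in~\cite{PS}.

The ingredients of our proof are not new. Bounding the true gap by the optimization error plus twice the uniform sampling error is standard in SAA and in learning theory; see~\cite[Chapter 5]{SDR} and~\cite{BB}. The closest argument is that of Mokhtari and Ribeiro~\cite[Sections 3--4]{MR}, who build on~\cite{DLH}. They bound the gap of a warm start by the statistical accuracy of the previous sample, and deduce the number of iterations needed after the sample is doubled. Their problems are smooth and strongly convex, their samples are nested, and their solvers converge linearly. Passing through the true problem between two samples also appears, for KKT residuals, in~\cite[Lemma 2.2]{BBG}. From~\cite{PS} itself we keep the use of sample-path growth with the Cauchy--Schwarz inequality, and the termwise bound on $\sqrt{W_L}$. Our contribution is to show that these ingredients alone prove the theorem.

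\subsection{Organization of the Paper}

Section~\ref{sec:setup} states the problem and the assumptions, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:cons} proves the one lemma we need. Section~\ref{sec:work} proves the main theorem and examines the measure of work. Section~\ref{sec:conc} concludes.

\section{PROBLEM SETUP}\label{sec:setup}

The true problem is
\begin{equation}
\min_{x\in\X}\ f(x):=c^\top x+q(x),\qquad \X:=\{x\in\mathbb{R}^{n_1}_+ : Ax=b\}\neq\emptyset, \tag{$P$}
\end{equation}
where $q(x):=\E[Q(x,\xi)]$ and
\[
Q(x,\xi):=\min\{d(\xi)^\top y : y\in\mathbb{R}^{n_2}_+,\ W(\xi)y\ge h(\xi)-T(\xi)x\}>-\infty .
\]
Outer iteration $\ell$ draws scenarios $\xi^\ell_1,\xi^\ell_2,\ldots$, which need not be independent. With $Q^\ell_m(x):=m^{-1}\sum_{i=1}^m Q(x,\xi^\ell_i)$ and sample size $m_\ell$, its sample-path problem is
\begin{equation}
\min_{x\in\X}\ f_\ell(x):=c^\top x+Q^\ell_{m_\ell}(x). \tag{$P_\ell$}
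\end{equation}
All objects generated in outer iteration $\ell$ are $\F_\ell$-measurable, where $(\F_\ell)_{\ell\ge0}$ is a filtration.

\subsection{Further Notation and Convention}

Problems $(P)$ and $(P_\ell)$ have optimal values $z^*$ and $z^*_\ell$, and solution sets $\Sol$ and $\Sol_\ell$. We write $\dist$ for the Euclidean distance from a point to a set, $\|g\|:=\sup_{x\in\X}|g(x)|$ for a function $g$, and $\Ltwo{Y}:=(\E[Y^2])^{1/2}$ for a random variable $Y$. The \emph{true gap}, the \emph{sample-path gap}, and the \emph{sampling error} are
\[
\mu(x):=f(x)-z^*,\qquad \mu_\ell(x):=f_\ell(x)-z^*_\ell,\qquad \Delta_\ell:=\|f_\ell-f\|.
\]
Relations between random variables hold almost surely (a.s.). Sample sizes are deterministic unless stated otherwise.

\subsection{Assumptions}

The assumptions and their numbering come from~\cite{PS}. We drop a pointwise variance condition from the second, since we do not need it. A fourth assumption, on the solver, appears in Section~\ref{sec:work}.

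\begin{assumption}[Recourse]\label{a:rec}
The set $\X$ is compact, and for each $x\in\X$ the second-stage LP is a.s.\ feasible.
\end{assumption}

\begin{assumption}[Estimator Quality]\label{a:est}
There is a constant $\kappa_0<\infty$ such that $\E[\|Q^\ell_m-q\|^2\mid\F_{\ell-1}]\le\kappa_0/m$ for all $\ell,m\ge1$.
\end{assumption}

\begin{assumption}[Growth]\label{a:gro}
There is a constant $\gamma_0>0$ such that $\mu(x)\ge\gamma_0\dist(x,\Sol)$ for all $x\in\X$.
\end{assumption}

We use Assumption~\ref{a:est} only through its unconditional consequence
\begin{equation}\label{eq:mc}
\Ltwo{\sqrt{m_\ell}\,\Delta_\ell}\le\sqrt{\kappa_0}.
\end{equation}
Under Assumption~\ref{a:rec}, each $f_\ell$ is a.s.\ finite and piecewise linear on the polytope $\X$, hence bounded. Since $\Delta_1<\infty$ a.s., $f$ is bounded too, so $\|\mu\|<\infty$.

\section{ADAPTIVE SEQUENTIAL SAA}\label{sec:alg}

The algorithm~\cite[Algorithm 3.1]{PS} takes a solver, an initial point $\hat x^0\in\X$, and constants $\nu>0$ and $0<\smin<\smax<\infty$. For $\ell=1,2,\ldots$ it performs the following steps.
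\begin{enumerate}
\item[(1)] Draw $m_\ell$ scenarios and start the solver on $(P_\ell)$ from $\hat x^{\ell-1}$.
\item[(2)] In inner iteration $t=1,2,\ldots$, solve at most $m_\ell$ second-stage LPs. Obtain a point $\hat x^{\ell,t}\in\X$, a gap estimate $G^{\ell,t}\ge\mu_\ell(\hat x^{\ell,t})$, and the sample standard deviation $\hat\sigma_{\ell,t}$ of the values $Q(\hat x^{\ell,t},\xi^\ell_i)$.
\item[(3)] Stop at the first index $t=T_\ell$ for which
\[
G^{\ell,t}\le\epsilon_{\ell,t}:=\nu\, m_\ell^{-1/2}\proj(\hat\sigma_{\ell,t},[\smin,\smax]),
\]
and set $\hat x^\ell:=\hat x^{\ell,T_\ell}$ and $\epsilon_\ell:=\epsilon_{\ell,T_\ell}$.
\end{enumerate}
As in~\cite{PS}, the inner loops are taken to terminate, so that the iterates are defined. All we use about the adaptive tolerance is that the projection onto $[\smin,\smax]$ forces
\begin{equation}\label{eq:tol}
\nu\smin\le\sqrt{m_\ell}\,\epsilon_{\ell,t}\le\nu\smax .
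\end{equation}

\section{CONSISTENCY}\label{sec:cons}

We begin by comparing the two gaps. The comparison involves a single outer iteration and holds for any sample size.

\begin{lemma}\label{lem:gap}
Suppose Assumptions~\ref{a:rec} and~\ref{a:est} hold. Then, for every $\ell\ge1$,
\begin{enumerate}
\item[\emph{(a)}] $\|\mu_\ell-\mu\|\le2\Delta_\ell$;
\item[\emph{(b)}] $\Ltwo{\sqrt{m_\ell}\,\mu(\hat x^\ell)}\le\nu\smax+2\sqrt{\kappa_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking infima in $f-\Delta_\ell\le f_\ell\le f+\Delta_\ell$ gives $|z^*_\ell-z^*|\le\Delta_\ell$, and (a) follows. The stopping rule gives $\mu_\ell(\hat x^\ell)\le\epsilon_\ell$. Hence, by (a) and~\eqref{eq:tol},
\[
0\le\sqrt{m_\ell}\,\mu(\hat x^\ell)\le\nu\smax+2\sqrt{m_\ell}\,\Delta_\ell .
\]
Minkowski's inequality and~\eqref{eq:mc} now give (b).
\end{proof}

Consistency is a by-product, and is not used later.

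\begin{corollary}[Consistency]
Suppose Assumptions~\ref{a:rec} and~\ref{a:est} hold and $\sum_\ell m_\ell^{-1}<\infty$. Then $\mu(\hat x^\ell)\to0$ a.s.\ and in mean square. If Assumption~\ref{a:gro} also holds, the same is true of $\dist(\hat x^\ell,\Sol)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gap}(b), $\E[\sum_\ell\mu(\hat x^\ell)^2]<\infty$. Under Assumption~\ref{a:gro}, $\dist(\cdot,\Sol)\le\mu/\gamma_0$.
\end{proof}

The sample size condition here is weaker than the condition $\sum_\ell m_\ell^{-1/2}<\infty$ of~\cite[Theorem 4.2]{PS}. It matches the one known for smooth problems~\cite[Theorem 1]{NBPY}.

\section{ITERATION AND WORK COMPLEXITY GUARANTEES}\label{sec:work}

We now consider the geometric schedule
\begin{equation}\label{eq:geo}
m_\ell=c_1m_{\ell-1}\quad(\ell\ge1),\qquad c_1>1,\ m_0>0.
\end{equation}
Lemma~\ref{lem:gap}(b) already contains the iteration complexity rate of~\cite[Theorem 5.1]{PS}, since it gives $\E[\mu(\hat x^\ell)]\le(\nu\smax+2\sqrt{\kappa_0})\,m_0^{-1/2}c_1^{-\ell/2}$. To bound the work, we need the assumption that~\cite{PS} places on the solver.

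\begin{assumption}[Solver]\label{a:sol}
For each $\ell\ge1$ there is a random variable $\Lambda_\ell\in[0,\infty)$ such that
\begin{equation}\label{eq:rate}
\mu_\ell(\hat x^{\ell,t})\le\frac{\Lambda_\ell\dist(\hat x^{\ell-1},\Sol_\ell)}{\sqrt t},\qquad t=1,2,\ldots.
\end{equation}
Moreover, there is a constant $\lambda<\infty$ such that $\E[(\Lambda_\ell/\gamma_\ell)^2\mid\F_{\ell-1}]\le\lambda^2$ for all $\ell\ge1$, where
\[
\gamma_\ell:=\sup\{s:\mu_\ell(x)\ge s\dist(x,\Sol_\ell)\ \text{for all }x\in\X\}\in(0,\infty].
\]
\end{assumption}

Thus $\dist(x,\Sol_\ell)\le\mu_\ell(x)/\gamma_\ell$ on $\X$, both sides being zero if $\gamma_\ell=\infty$.

The work through outer iteration $L$ is $W_L:=\sum_{\ell=1}^L m_\ell N_\ell$, where $N_\ell$ counts inner iterations in either of two ways.
\begin{enumerate}
\item[(N1)] $N_\ell$ is the least $\bar t\ge1$ such that $\mu_\ell(\hat x^{\ell,t})\le\epsilon_\ell$ for all $t\ge\bar t$. This is the count defined in~\cite[Lemma 5.2]{PS} and used in the proof of~\cite[Theorem 5.3]{PS}.
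\item[(N2)] $N_\ell$ is the stopping index $T_\ell$, provided that $G^{\ell,t}$ is also bounded by the right-hand side of~\eqref{eq:rate}. This holds, for instance, when $G^{\ell,t}$ is the exact gap.
\end{enumerate}
Both counts are finite by~\eqref{eq:tol} and~\eqref{eq:rate}. We can now prove the main theorem.

\begin{theorem}[Work Complexity; Pasupathy and Song]\label{thm:main}
Suppose Assumptions~\ref{a:rec}, \ref{a:est} and~\ref{a:sol} hold, and the sample sizes satisfy~\eqref{eq:geo}. Then there is a constant $\tau_0<\infty$ such that, for all $L\ge1$,
\begin{equation}\label{eq:main}
\E\left[c^\top\hat x^L+q(\hat x^L)-z^*\right]\le\frac{\tau_0}{\E[\sqrt{W_L}]}.
\end{equation}
If Assumption~\ref{a:gro} also holds, then, for all $L\ge1$,
\begin{equation}\label{eq:maindist}
\E\left[\dist(\hat x^L,\Sol)\right]\le\frac{\tau_0\,\gamma_0^{-1}}{\E[\sqrt{W_L}]}.
\end{equation}
\end{theorem}

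\begin{proof}
Let $\rho:=\max\{\nu\smax+2\sqrt{\kappa_0},\ \sqrt{m_0}\,\|\mu\|\}$. Then $\Ltwo{\sqrt{m_\ell}\,\mu(\hat x^\ell)}\le\rho$ for all $\ell\ge0$, by Lemma~\ref{lem:gap}(b) when $\ell\ge1$ and by the choice of $\rho$ when $\ell=0$.

Fix $\ell\ge1$. If $N_\ell>1$, the tolerance is not met at $t=N_\ell-1$. By~\eqref{eq:tol}, the right-hand side of~\eqref{eq:rate} then exceeds $\nu\smin/\sqrt{m_\ell}$ at this $t$. This gives the first inequality below, which is trivial if $N_\ell=1$. The second uses the definition of $\gamma_\ell$ and Lemma~\ref{lem:gap}(a):
\begin{equation}\label{eq:inner}
\nu\smin\sqrt{N_\ell-1}
\le\sqrt{m_\ell}\,\Lambda_\ell\dist(\hat x^{\ell-1},\Sol_\ell)
\le\frac{\Lambda_\ell}{\gamma_\ell}\left(\sqrt{m_\ell}\,\mu(\hat x^{\ell-1})+2\sqrt{m_\ell}\,\Delta_\ell\right).
\end{equation}
By~\eqref{eq:geo} and~\eqref{eq:mc}, the sum in parentheses has $L^2$-norm at most $\sqrt{c_1}\,\rho+\rho$. By Assumption~\ref{a:sol}, $\Ltwo{\Lambda_\ell/\gamma_\ell}\le\lambda$. The Cauchy--Schwarz inequality therefore gives
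\begin{equation}\label{eq:beta}
\E\big[\sqrt{N_\ell}\big]\le1+\E\big[\sqrt{N_\ell-1}\big]\le1+\frac{\lambda\rho\,(1+\sqrt{c_1})}{\nu\smin}=:\beta .
\end{equation}
Since the square root is subadditive,
\begin{equation}\label{eq:sum}
\E\big[\sqrt{W_L/m_L}\big]\le\sum_{\ell=1}^L c_1^{-(L-\ell)/2}\,\E\big[\sqrt{N_\ell}\big]\le\frac{\beta}{1-c_1^{-1/2}} .
\end{equation}
Multiply~\eqref{eq:sum} by $\E[\sqrt{m_L}\,\mu(\hat x^L)]\le\rho$ to get~\eqref{eq:main} with $\tau_0:=\rho\beta/(1-c_1^{-1/2})$. Assumption~\ref{a:gro} turns~\eqref{eq:main} into~\eqref{eq:maindist}.
\end{proof}

We make three observations on the proof.
\begin{enumerate}
\item[(a)] Inequality~\eqref{eq:beta} explains the canonical rate. The gap of the warm start and the tolerance are both of order $m_\ell^{-1/2}$, so the number of inner iterations stays bounded in probability. The total work is then comparable to one pass over the last sample.
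\item[(b)] The first outer iteration and the integrality of $N_\ell$, which~\cite{PS} leaves implicit, are accounted for. They contribute the term $\sqrt{m_0}\,\|\mu\|$ to $\rho$ and the term $1$ to $\beta$.
\item[(c)] Variable ratios, which are mentioned without proof in~\cite{PS}, need no new argument. Let $m_\ell$ be $\F_{\ell-1}$-measurable, with $1<c_0\le m_\ell/m_{\ell-1}\le c_h$ and with $m_0,c_0,c_h$ constant. Assumption~\ref{a:est} still gives~\eqref{eq:mc}, so Lemma~\ref{lem:gap} is unchanged. Then~\eqref{eq:beta} holds with $c_h$ in place of $c_1$, and~\eqref{eq:sum} holds with $c_0$ in place of $c_1$. For a deterministic schedule such as $m_\ell=\lceil c_1m_{\ell-1}\rceil$, this gives~\eqref{eq:main} again. For a random schedule, it shows that $\sqrt{W_L}\,\mu(\hat x^L)$ is bounded in probability.
\end{enumerate}

Can one take $N_\ell=T_\ell$ without the proviso in (N2)? Assumption~\ref{a:sol} does not constrain the gap estimate, and the following example shows that one cannot, even if the estimate decays like $t^{-1/2}$. The example plays no part in the proof above.

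\begin{proposition}\label{prop:neg}
There is an instance satisfying Assumptions~\ref{a:rec}, \ref{a:est}, \ref{a:sol} and~\eqref{eq:geo}, with valid gap estimates $G^{\ell,t}=t^{-1/2}$, for which
\[
\E[\mu(\hat x^L)]\;\E\Big[\Big(\sum_{\ell=1}^L m_\ell T_\ell\Big)^{1/2}\Big]\to\infty\qquad\text{as }L\to\infty .
\]
\end{proposition}

\begin{proof}
Take $\X=[0,2]$ (suppressing a slack variable), $c=0$, and
\[
Q(x,\xi)=\min\{y\ge0: y\ge\xi-x,\ y\ge x-\xi\}=|x-\xi| .
\]
Let all scenarios be independent, with density $|s-1|$ on $[0,2]$ and distribution function $F$, and let $m_\ell=3^\ell$. Assumption~\ref{a:rec} is clear. If $F_m$ is the empirical distribution function of $\xi^\ell_1,\ldots,\xi^\ell_m$, then
\[
Q^\ell_m(x)-q(x)=\int_0^x(F_m-F)\,ds-\int_x^2(F_m-F)\,ds .
\]
Hence $\E[\|Q^\ell_m-q\|^2]\le2\int_0^2\E[(F_m-F)^2]\,ds\le1/m$, and Assumption~\ref{a:est} holds by independence.

In every inner iteration, let the solver return the sample median and solve the $m_\ell$ LPs at that point. The median minimizes $f_\ell$, so Assumption~\ref{a:sol} holds with $\Lambda_\ell=0$, and $G^{\ell,t}=t^{-1/2}$ is a valid estimate. By~\eqref{eq:tol}, the stopping rule forces $\sqrt{m_LT_L}\ge m_L/(\nu\smax)$.

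On the other hand, $q'(x)=2F(x)-1=(x-1)|x-1|$, so
\[
\mu(x)=\tfrac13|x-1|^3=\tfrac13|2F(x)-1|^{3/2}.
\]
The variable $F(\hat x^L)$ is the median of $m_L$ independent uniform variables on $[0,1]$. By the central limit theorem for the median, $\sqrt{m_L}\,(2F(\hat x^L)-1)$ converges in distribution to a standard normal variable. Thus $\mathbb{P}\{\mu(\hat x^L)\ge\frac13m_L^{-3/4}\}$ has a positive limit. For large $L$, the product in the statement is therefore at least a positive constant times $m_L^{1/4}$.
\end{proof}

\section{CONCLUDING REMARKS}\label{sec:conc}

The canonical work complexity of adaptive sequential SAA follows from using the inequality $\|\mu_\ell-\mu\|\le2\Delta_\ell$ twice, once at the output of an outer iteration and once at its starting point. The linear programming structure enters only through the assumptions and the boundedness of $f$. The proof therefore applies to any bounded objective whose estimators and solver satisfy Assumptions~\ref{a:est} and~\ref{a:sol}. We have not examined which cutting-plane gap estimates meet the proviso in (N2). Proposition~\ref{prop:neg} shows that this is a separate question from the convergence of the solver's iterates.

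\end{document}
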